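\documentclass{svjour3}
\smartqed
\usepackage{mathptmx}
\usepackage{amssymb}
\usepackage{stmaryrd}
\usepackage{mathrsfs}
\usepackage{mathtools}
\usepackage{hyperref}

\newcommand{\E}{\mathscr{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\Tin}{\mathscr{T}_{\mathrm{in}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Pro}{\mathcal{P}}
\newcommand{\ysf}{\mathsf{y}}
\newcommand{\usf}{\mathsf{u}}
\newcommand{\fsf}{\mathsf{f}}
\newcommand{\asf}{\mathsf{a}}
\newcommand{\bsf}{\mathsf{b}}
\newcommand{\psf}{\mathsf{p}}
\newcommand{\wsf}{\mathsf{w}}
\newcommand{\dsf}{\mathsf{d}}
\newcommand{\ksf}{\mathsf{k}}
\newcommand{\Uad}{\mathbb{U}_{\textup{ad}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Maximum--norm stability of piecewise linear $L^2$--projections on two and three dimensional bisection meshes, with an application to adaptive optimal control}
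\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Maximum--norm stability of $L^2$--projections}
\institute{}
\maketitle

\begin{abstract}
We prove that the $L^2$--projection onto continuous piecewise linear functions, with or without bounds on the nodal values, is uniformly Lipschitz in the maximum norm on all two and three dimensional meshes obtained by bisection from an initial mesh with matching neighbors. For tetrahedral meshes this was open even without bounds. We apply the result to the max--norm adaptive loop of Allendes, Ot\'arola, Rankin and Salgado for a control--constrained problem, with no assumption on the active set. On every Lipschitz polygon the estimator meets the tolerance $\varepsilon$ with $O(\varepsilon^{-1}|\log\varepsilon|)$ elements. On a three dimensional box, with bounded data and a uniform starting mesh of size $\varepsilon^{2/3}$, it does so with $O(\varepsilon^{-2})$ elements. On bisection meshes neither exponent can, in general, be improved.
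\keywords{$L^2$--projection \and Bisection \and Maximum--norm \and Linear--quadratic optimal control problem \and Adaptive finite element methods}
\subclass{49M25 \and 65K15 \and 65N12 \and 65N15 \and 65N30 \and 65N50}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Throughout this work $\Omega\subset\R^d$, with $d\in\{2,3\}$, is a bounded Lipschitz polytope. We fix $\fsf,\ysf_\Omega\in L^2(\Omega)$, $\lambda>0$ and real numbers $\asf<\bsf$ with $\asf\le0\le\bsf$. We consider the problem of minimizing
\begin{equation}
\label{eq:min}
\frac12\|\ysf-\ysf_\Omega\|_{L^2(\Omega)}^2+\frac\lambda2\|\usf\|_{L^2(\Omega)}^2
\end{equation}
among all pairs $(\ysf,\usf)\in H_0^1(\Omega)\times L^2(\Omega)$ such that
\begin{equation}
\label{eq:constraints}
-\Delta\ysf=\fsf+\usf\quad\text{in }\Omega,\qquad
\usf\in\Uad:=\{v\in L^2(\Omega):\asf\le v\le\bsf\text{ a.e. in }\Omega\}.
\end{equation}

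Allendes, Ot\'arola, Rankin and Salgado \cite{AORS} discretize all the variables with continuous piecewise linear functions, construct a max--norm a posteriori error estimator, and observe optimal adaptive rates in a planar experiment. Their discrete control is the $L^2$--projection of a multiple of the discrete adjoint state onto the discrete admissible set. This projection, $\Pro$, is nonlinear and nonlocal, it obeys no maximum principle, and it acts on strongly graded meshes. Our main result, Theorem~\ref{th:stability}, shows that it nevertheless preserves pointwise accuracy:
\begin{equation}
\label{eq:main}
\|\Pro g-\Pro g'\|_{L^\infty(\Omega)}\le C\|g-g'\|_{L^\infty(\Omega)}
\end{equation}
on every bisection refinement of an initial mesh with matching neighbors. The constant depends only on the initial mesh. In fact, $\Pro g-\Pro g'$ is dominated pointwise by the maximal function of $g-g'$.

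For $d=3$, estimate \eqref{eq:main} is new even for the ordinary $L^2$--projection. That operator is known to be max--norm stable on quasi-uniform meshes \cite{DDW} and under restrictions on the grading \cite{CT}, but not on arbitrary triangulations \cite{Oswald}. Its stability on adaptively refined meshes is studied in \cite{BY,BPS,Carstensen,GHS}. The strongest results that we know for bisection are those of Diening, Storn and Tscherpel \cite{DST1,DST2}. For elements of degree $k$ and $s\in\{0,1\}$, they give stability in $W^{s,p}(\Omega)$ provided that\footnote{The factor $d$ in the exponent comes from an inverse inequality. It is missing from the statement of Theorem~1.3 in the arXiv version of \cite{DST2}, which is deduced there from \cite{DST1}.}
\[
2^{\,s+d|1/2-1/p|}<\frac{\sqrt{2k+d}+\sqrt k}{\sqrt{2k+d}-\sqrt k}.
\]
For $d\le3$ this yields max--norm stability with a single exception: linear elements on tetrahedra. In that case it covers, approximately, $L^p$ for $1.04\le p\le26.9$ and $W^{1,p}$ for $1.59\le p\le2.69$. We obtain $L^p$ for $1\le p\le\infty$ and $W^{1,p}$ for $3/2\le p\le3$.

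The proof uses the grading theorem of \cite{DST2} and, like \cite{BPS,Carstensen}, a weighted inequality on a single element. The quadratic inequality of those works is false for the weights that bisection requires. The new ingredient is that its cubic counterpart is true. Testing with a power of the solution is familiar from the theory of $L^p$--dissipative operators \cite{CM}. Since the test acts vertex by vertex, it also accommodates the constraints.

We then turn to problem \eqref{eq:min}--\eqref{eq:constraints}. Max--norm estimates for piecewise linear controls on quasi-uniform planar meshes are given in \cite{MR}. Adaptive rates are available for the variational discretization in the energy and $L^2$ norms \cite{GY,GYZ}, and for maximum marking applied to the Poisson problem in the energy norm \cite{Li}. None of these covers the loop of \cite{AORS}. We prove the following.
\begin{itemize}
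\item Up to the error in the adjoint state, the discrete control is a quasi-best approximation in the maximum norm (Theorem~\ref{th:control}).
\item On every Lipschitz polygon, for all $L^2$ data and every marking parameter, the loop converges at the rate observed in \cite{AORS}, up to logarithms (Theorem~\ref{th:2d}).
\item On a three dimensional box, with bounded data and a uniform starting mesh of size $\varepsilon^{2/3}$, it gives an error $O(\varepsilon)$ with $O(\varepsilon^{-2})$ elements (Theorem~\ref{th:3d}).
\end{itemize}
These results assume nothing about the active set. If its boundary has a nondegenerate curved piece, then for $d=3$ no sequence of bisection meshes gives a better rate than $(\#\T)^{-1/2}$ (Theorem~\ref{th:lower}). We do not prove convergence of the loop on general polyhedra, nor from a coarse tetrahedral mesh.

\section{Notation}
\label{sec:notation}

We fix a conforming simplicial mesh $\Tin$ of $\bar\Omega$ that satisfies the matching neighbor condition of \cite{Stevenson}. By $\mathbb T$ we denote the family of its conforming refinements by the bisection rule of \cite{Maubach,Traxler}, which for $d=2$ is newest vertex bisection. The set of all simplices that occur in these meshes is $\F$. A simplex $T$ has diameter $h_T$ and barycenter $x_T$, and we write $[v]_T=\max_Tv-\min_Tv$.

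For $\T\in\mathbb T$, the space of continuous piecewise linear functions is $\W(\T)$, and $\V(\T)=\W(\T)\cap H_0^1(\Omega)$. The Lagrange interpolant is $I_\T$, and $h_\T$ is the function that equals $h_T$ on $T$. A vertex $z$ has hat function $\phi_z$ with support $\omega_z$, and we set $h_z=\diam(\omega_z)$ and $m_z=\int_\Omega\phi_z$. We denote by $\dsf(z,z')$ the least number of edges in a path from $z$ to $z'$, and by $\dsf(T,T')$ its minimum over the vertices of $T$ and $T'$. Finally, $(v,w)=\int_\Omega vw$.

The notation $A\lesssim B$ stands for $A\le CB$, and $A\simeq B$ for $A\lesssim B\lesssim A$. In Sections~\ref{sec:stability} and~\ref{sec:indicator} the constant depends only on $\Tin$. Elsewhere it may also depend on the data of the problem and on the marking parameter, but never on the mesh or the tolerance.

We use three known facts about bisection.
\begin{itemize}
\item[(B1)] Up to translations and dilations, $\F$ contains finitely many simplices. Those of generation $j$ tile $\Omega$ and satisfy $h_T\simeq2^{-j/d}$ \cite{Maubach,Traxler}. In particular $\mathbb T$ is shape regular, so that
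\begin{equation}
\label{eq:lipschitz}
h_{T'}\lesssim h_T+\dist(T,T')\qquad\forall\,T,T'\in\T.
\end{equation}
\item[(B2)] Bisecting a set of marked elements and restoring conformity creates no element whose generation exceeds the largest marked generation by more than one. Along any sequence of such steps that starts at $\Tin$, the number of added elements is bounded by a constant times the total number of marked elements \cite{BDD,Stevenson}.
\item[(B3)] Each $\T\in\mathbb T$ carries a piecewise constant function, uniformly equivalent to $h_\T$, whose values on intersecting elements differ by a factor of at most two \cite[Theorem~1.2]{DST2}. Therefore, for all vertices $z,z'$ of $\T$,
\begin{equation}
\label{eq:grading}
h_{z'}\lesssim2^{\dsf(z,z')}h_z.
\end{equation}
\end{itemize}

\section{Optimal control problem}
\label{sec:ocp}

For $g\in L^2(\Omega)$, let $Gg\in H_0^1(\Omega)$ solve $-\Delta Gg=g$, and let $G_\T g\in\V(\T)$ be its Galerkin approximation. With $\Pi v=\min\{\bsf,\max\{\asf,v\}\}$, the solution of \eqref{eq:min}--\eqref{eq:constraints} is characterized by
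\[
\bar\ysf=G(\fsf+\bar\usf),\qquad\bar\psf=G(\bar\ysf-\ysf_\Omega),\qquad\bar\usf=\Pi\bar\wsf,\qquad\bar\wsf:=-\lambda^{-1}\bar\psf.
\]
The scheme of \cite{AORS} seeks $\bar\usf_\T\in\Uad(\T):=\Uad\cap\V(\T)$ such that
\begin{equation}
\label{eq:discrete}
\begin{gathered}
\bar\ysf_\T=G_\T(\fsf+\bar\usf_\T),\qquad\bar\psf_\T=G_\T(\bar\ysf_\T-\ysf_\Omega),\qquad\bar\wsf_\T:=-\lambda^{-1}\bar\psf_\T,\\
(\bar\usf_\T-\bar\wsf_\T,v-\bar\usf_\T)\ge0\qquad\forall\,v\in\Uad(\T).
\end{gathered}
\end{equation}
To describe the estimator, we let $\llbracket\cdot\rrbracket$ denote the jump across a side with normal $\nu$ and set
\[
\eta(g;T)=h_T^{2-d/2}\|g\|_{L^2(T)}+h_T\|\llbracket\nabla G_\T g\cdot\nu\rrbracket\|_{L^\infty(\partial T\setminus\partial\Omega)},\qquad\eta(g)=\max_{T\in\T}\eta(g;T).
\]
The local indicators of \cite{AORS} are
\[
\E_\ysf(T)=\eta(\fsf+\bar\usf_\T;T),\quad\E_\psf(T)=\eta(\bar\ysf_\T-\ysf_\Omega;T),\quad\E_\usf(T)=\|\Pi\bar\wsf_\T-\bar\usf_\T\|_{L^\infty(T)},
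\]
and $\E(T)^2=\E_\ysf(T)^2+\E_\psf(T)^2+\E_\usf(T)^2$. The error is measured by
\[
\|\mathbf e_\T\|_\Omega^2=\|\bar\ysf-\bar\ysf_\T\|_{L^\infty(\Omega)}^2+\|\bar\psf-\bar\psf_\T\|_{L^\infty(\Omega)}^2+\|\bar\usf-\bar\usf_\T\|_{L^\infty(\Omega)}^2.
\]
Define $\hat\ysf=G(\fsf+\bar\usf_\T)$, $\hat\psf=G(\bar\ysf_\T-\ysf_\Omega)$ and $\hat\wsf=-\lambda^{-1}\hat\psf$. Theorem~1 of \cite{AORS} and Steps 1--4 of its proof provide, respectively,
\begin{align}
\label{eq:reliability}
\|\mathbf e_\T\|_\Omega&\lesssim\Big(1+\big|\log\min_{T\in\T}h_T\big|\Big)\max_{T\in\T}\E(T),\\
\label{eq:reduction}
\|\mathbf e_\T\|_\Omega&\lesssim\|\hat\ysf-\bar\ysf_\T\|_{L^\infty(\Omega)}+\|\hat\psf-\bar\psf_\T\|_{L^\infty(\Omega)}+\max_{T\in\T}\E_\usf(T).
\end{align}

\section{Stability analysis: constrained projections}
\label{sec:stability}

Let $\T\in\mathbb T$. We attach to each vertex $z$ a nonempty closed interval $J_z\subset\R$, which may be unbounded or a single point, and define
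\[
\mathbb K=\{v\in\W(\T):v(z)\in J_z\text{ for every vertex }z\}.
\]
The projection $\Pro g\in\mathbb K$ of $g\in L^1(\Omega)$ is the unique solution of
\begin{equation}
\label{eq:projection}
(\Pro g-g,v-\Pro g)\ge0\qquad\forall\,v\in\mathbb K.
\end{equation}
The sets $\W(\T)$, $\V(\T)$ and $\Uad(\T)$ are all of this form.

For $e\in\W(\T)$, an element $T$ and one of its vertices $z$, we have
\begin{equation}
\label{eq:mass}
\int_Te\,\phi_z=\frac{|T|}{(d+1)(d+2)}\Big(e(z)+\sum_{z'\in T}e(z')\Big).
\end{equation}
By \eqref{eq:grading}, volumes may grow by a factor of eight per layer of tetrahedra. We thus need coercivity of \eqref{eq:mass} with weights whose ratio exceeds eight. In the quadratic sense this fails: for $t=(1,1,-3,-3)$, $\rho=(8,8,1,1)$ and $s=\sum_it_i$, one finds $\sum_i\rho_it_i(t_i+s)=-6$. One more power of $|t_i|$ repairs it.

\begin{lemma}[cubic inequality]
\label{le:cubic}
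There is $c>0$ such that, for all $t\in\R^4$ and $\rho\in[1,17/2]^4$,
\[
\sum_{i=1}^4\rho_i|t_i|t_i(t_i+s)\ge c\sum_{i=1}^4\rho_i|t_i|^3,\qquad s=t_1+t_2+t_3+t_4.
\]
\end{lemma}
\begin{proof}
By homogeneity and compactness, it suffices to show that the left hand side is positive for $t\ne0$. This is clear if $s=0$. Otherwise we may rescale $t$, and change its sign, so that $s=-1$.

If $t_i\le0$, then the $i$-th term is at least $t_i^2+|t_i|^3$. If $t_i>0$, then it is at least $-17t_i/8$, because $t_i(t_i-1)\ge-1/4$. Let $P$ be the sum of the positive $t_i$. The claim is clear if $P=0$. If $P>0$, then at most three of the $t_i$ are negative, and their moduli add up to $1+P$. By convexity, the left hand side is at least
\[
\frac{(1+P)^2}3+\frac{(1+P)^3}9-\frac{17}8P
=\frac19\Big(P\big(P-\tfrac34\big)^2+\tfrac{15}2P^2-\tfrac{171}{16}P+4\Big).
\]
This is positive since $(171/16)^2<120$.\qed
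\end{proof}

\begin{lemma}[weighted and local estimates]
\label{le:weighted}
Let $e\in\W(\T)$ and numbers $r_z\ge0$ be such that
\begin{equation}
\label{eq:nodal}
e(z)\,(e,\phi_z)\le m_z|e(z)|\,r_z\qquad\text{for every vertex }z.
\end{equation}
If the weights $\rho_z>0$ satisfy $\rho_z\le\frac{17}2\rho_{z'}$ whenever $\dsf(z,z')=1$, then
\begin{equation}
\label{eq:weighted}
\sum_zm_z\rho_z|e(z)|^3\lesssim\sum_zm_z\rho_zr_z^3.
\end{equation}
Moreover, with $\kappa=0.99$, every vertex $z_0$ satisfies
\begin{equation}
\label{eq:local}
|e(z_0)|\lesssim\max_z\kappa^{\dsf(z,z_0)}r_z.
\end{equation}
\end{lemma}
\begin{proof}
Multiply \eqref{eq:nodal} by $\rho_z|e(z)|$, sum over $z$ and insert \eqref{eq:mass}. On each element, divide the weights by their minimum and apply Lemma~\ref{le:cubic}, with $t_4=0$ if $d=2$. Since $m_z=\sum_{T\ni z}|T|/(d+1)$, the result is
\[
\sum_zm_z\rho_z|e(z)|^3\lesssim\sum_z\rho_z|e(z)|e(z)(e,\phi_z)\le\sum_zm_z\rho_z|e(z)|^2r_z.
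\]
H\"older's inequality gives \eqref{eq:weighted}.

By \eqref{eq:grading}, the sets $\omega_z$ with $\dsf(z,z_0)=n$ lie in a ball of radius $C2^nh_{z_0}$. The corresponding $m_z$ therefore add up to at most $C8^nm_{z_0}$. Let $X$ be the right hand side of \eqref{eq:local}, and choose
\begin{equation}
\label{eq:rho}
\rho_z=(2/17)^{\dsf(z,z_0)}
\end{equation}
in \eqref{eq:weighted}. We obtain $|e(z_0)|^3\lesssim X^3\sum_{n\ge0}(16/17)^n\kappa^{-3n}$, and the series converges.\qed
\end{proof}

\begin{theorem}[stability]
\label{th:stability}
Let $d\in\{2,3\}$, $\T\in\mathbb T$, and let $\Pro$ be defined by \eqref{eq:projection}. For $g,g'\in L^p(\Omega)$ we have
\begin{align}
\label{eq:Lp}
\|\Pro g-\Pro g'\|_{L^p(\Omega)}&\lesssim\|g-g'\|_{L^p(\Omega)},&&1\le p\le\infty,\\
\label{eq:hLp}
\|h_\T^{-1}(\Pro g-\Pro g')\|_{L^p(\Omega)}&\lesssim\|h_\T^{-1}(g-g')\|_{L^p(\Omega)},&&3/2\le p\le3.
\end{align}
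In addition, with $\alpha=\frac13\log_2\frac{17}{16}$ and for all $x\in T\in\T$,
\begin{equation}
\label{eq:pointwise}
|\Pro g(x)-\Pro g'(x)|\lesssim\int_\Omega\frac{h_T^\alpha}{(h_T+|x-y|)^{d+\alpha}}\,|g(y)-g'(y)|\,\mathrm dy.
\end{equation}
The hidden constants depend only on $\Tin$. In particular, they do not depend on $\T$ or on the intervals $J_z$.
\end{theorem}
\begin{proof}
The argument has four steps.

\noindent\framebox{Step 1.} We pass to a linear operator, as is customary for complementarity problems \cite{CX}. Let $e=\Pro g-\Pro g'$. Test the inequality for $\Pro g$ with $\Pro g-e(z)\phi_z\in\mathbb K$, and that for $\Pro g'$ with $\Pro g'+e(z)\phi_z\in\mathbb K$. Their sum reads
\[
e(z)\,(g-g'-e,\phi_z)\ge0.
\]
Hence $\sigma_z=(g-g'-e,\phi_z)/e(z)$ is nonnegative on $Z=\{z:e(z)\ne0\}$. For $v\in L^1(\Omega)$, let $Qv\in\W(\T)$ vanish at the vertices outside $Z$ and solve
\begin{equation}
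\label{eq:Q}
(Qv,\phi_z)+\sigma_zQv(z)=(v,\phi_z)\qquad\forall\,z\in Z.
\end{equation}
The matrix of this system is symmetric and positive definite. Thus $Q$ is a well defined linear operator with $(Qv,v')=(v,Qv')$, and $e=Q(g-g')$. Moreover, $Qv$ satisfies \eqref{eq:nodal} with $r_z=(|v|,\phi_z)/m_z$.

\noindent\framebox{Step 2.} By \eqref{eq:local}, $Q$ is uniformly bounded on $L^\infty(\Omega)$. Duality and interpolation yield \eqref{eq:Lp}.

The numbers $\tilde h_z=\min_{z'}2^{\dsf(z,z')}h_{z'}$ change by a factor of at most two along an edge, and $\tilde h_z\simeq h_z$ by \eqref{eq:grading}. We may thus take $\rho_z=\tilde h_z^{\pm3}$ in \eqref{eq:weighted}. Since $m_zr_z^3\le(|v|^3,\phi_z)$, this gives
\[
\|h_\T^{\pm1}Qv\|_{L^3(\Omega)}\lesssim\|h_\T^{\pm1}v\|_{L^3(\Omega)}.
\]
Consequently $h_\T^{-1}Qh_\T$ is bounded on $L^3(\Omega)$ and, by duality, on $L^{3/2}(\Omega)$. Interpolation yields \eqref{eq:hLp}.

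\noindent\framebox{Step 3.} Let $(K_{zz'})$ be the inverse of the matrix in \eqref{eq:Q}, extended by zero. We claim that, for all vertices $z_0$ and $z_1$,
\begin{equation}
\label{eq:kernel}
|K_{z_0z_1}|\lesssim h_{z_0}^\alpha R^{-d-\alpha},\qquad R=h_{z_0}+|z_0-z_1|.
\end{equation}
Let $\psi=\sum_zK_{zz_1}\phi_z$. As $(\psi,v)=Qv(z_1)$, Step 2 shows that $\|\psi\|_{L^1(\Omega)}\lesssim1$. If $R\le C_1h_{z_0}$, for a fixed $C_1\ge2$, then \eqref{eq:kernel} follows from an inverse inequality.

Assume that $R>C_1h_{z_0}$. Choose a cutoff $\chi$ with $0\le\chi\le1$ and $|\nabla\chi|\le4/R$ that equals one on $B(z_0,R/4)$ and vanishes outside $B(z_0,R/2)$. Then $\chi(z_1)=0$, while $\psi(z)(\psi,\phi_z)\le0$ for $z\ne z_1$. For $\tilde\psi=I_\T(\chi\psi)$ it follows that
\[
\tilde\psi(z)(\tilde\psi,\phi_z)\le\tilde\psi(z)\big(I_\T((\chi-\chi(z))\psi),\phi_z\big).
\]
Hence $\tilde\psi$ satisfies \eqref{eq:nodal}, with $r_z=0$ if $\chi$ is constant on $\omega_z$ and
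\[
r_z\lesssim\frac{h_z}R\,h_z^{-d}\|\psi\|_{L^1(\omega_z)}\qquad\text{otherwise}.
\]

In the second case $\omega_z$ meets the shell $R/4\le|x-z_0|\le R/2$. By \eqref{eq:lipschitz} we then have $h_z\lesssim R$ and, for $C_1$ large enough, $|z-z_0|\gtrsim R$. Let $n=\dsf(z,z_0)$. Applying \eqref{eq:grading} from both ends of a shortest path, we find
\[
R\lesssim\sum_{j=0}^n\min\{2^jh_{z_0},2^{n-j}h_z\}\lesssim(2^nh_{z_0}h_z)^{1/2}.
\]
Since $17/2=2^{3+3\alpha}$, the weights \eqref{eq:rho} satisfy $\rho_z\lesssim(h_{z_0}/R)^{3+3\alpha}(h_z/R)^3$ at these vertices. Estimate \eqref{eq:weighted} and $d\le3$ now give
\[
h_{z_0}^d|\psi(z_0)|^3\lesssim\Big(\frac{h_{z_0}}R\Big)^{3+3\alpha}\sum_{z:\,r_z\ne0}\Big(\frac{h_z}R\Big)^6h_z^{-2d}\|\psi\|_{L^1(\omega_z)}^3\lesssim\Big(\frac{h_{z_0}}R\Big)^{d+3\alpha}R^{-2d},
\]
which is \eqref{eq:kernel}.

\noindent\framebox{Step 4.} The operator $Q$ has the kernel $\sum_{z_0,z_1}K_{z_0z_1}\phi_{z_0}(x)\phi_{z_1}(y)$. If $x\in T$, $z_0$ is a vertex of $T$ and $y\in\omega_{z_1}$, then $h_T+|x-y|\lesssim R$ by \eqref{eq:lipschitz}. Therefore \eqref{eq:kernel} implies \eqref{eq:pointwise}.\qed
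\end{proof}

\begin{corollary}[the $L^2$--projection]
\label{co:linear}
Let $d\in\{2,3\}$. Uniformly in $\T\in\mathbb T$, the $L^2$--projections onto $\W(\T)$ and $\V(\T)$ are bounded on $L^p(\Omega)$ for $1\le p\le\infty$, and on $L^p$ with a Muckenhoupt weight of class $A_p$ for $1<p<\infty$. For $3/2\le p\le3$ they are uniformly bounded on $W^{1,p}(\Omega)$ and $W_0^{1,p}(\Omega)$, respectively.
\end{corollary}
\begin{proof}
The first claim is \eqref{eq:Lp}. The right hand side of \eqref{eq:pointwise} is bounded by a multiple of the Hardy--Littlewood maximal function of $g-g'$, so the second follows from \cite{Muckenhoupt}. For the third, let $g'=\Pro g'$ be the Scott--Zhang interpolant of $g$ \cite{SZ}, and combine \eqref{eq:hLp} with an inverse inequality.\qed
\end{proof}

\section{A posteriori error analysis: the control indicator}
\label{sec:indicator}

The indicator $\E_\usf$ involves a nonlocal projection. We compare it with the local quantity
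\[
\ksf(T)=\|\Pi\bar\wsf_\T-I_\T\Pi\bar\wsf_\T\|_{L^\infty(T)}.
\]
Notice that $\ksf(T)\le[\bar\wsf_\T]_T$, and that $\ksf(T)=0$ unless $\bar\wsf_\T$ takes the value $\asf$ or $\bsf$ on $T$. Since $I_\T$ has norm one in the maximum norm, we also have
\begin{equation}
\label{eq:kbest}
\ksf(T)\le2\|\Pi\bar\wsf_\T-v\|_{L^\infty(T)}\qquad\forall\,v\in\W(\T).
\end{equation}

\begin{theorem}[localization and quasi-best approximation]
\label{th:control}
Let $d\in\{2,3\}$ and $\T\in\mathbb T$. For every $T\in\T$, the solution of \eqref{eq:discrete} satisfies
\begin{equation}
\label{eq:localization}
\tfrac12\ksf(T)\le\E_\usf(T)\lesssim\max_{T'\in\T}\kappa^{\dsf(T,T')}\ksf(T'),
\end{equation}
and
\begin{equation}
\label{eq:cea}
\|\bar\usf-\bar\usf_\T\|_{L^\infty(\Omega)}\lesssim\inf_{v\in\W(\T)}\|\bar\usf-v\|_{L^\infty(\Omega)}+\lambda^{-1}\|\bar\psf-\bar\psf_\T\|_{L^\infty(\Omega)}.
\end{equation}
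The hidden constants depend only on $\Tin$.
\end{theorem}
\begin{proof}
We write $w=\bar\wsf_\T$, $v=I_\T\Pi w$ and $\mu_z=(w-v,\phi_z)/m_z$. Define $v'\in\Uad(\T)$ by $v'(z)=\Pi(v(z)+\mu_z)$ at the interior vertices, and let $\varrho=v'-v$.

\noindent\framebox{Step 1.} Let $e=\bar\usf_\T-v'$. At an interior vertex, the definition of $v'$ gives $e(z)(\varrho(z)-\mu_z)\ge0$, and \eqref{eq:discrete} gives $e(z)(\bar\usf_\T-w,\phi_z)\le0$. Since $\bar\usf_\T-w=e+\varrho-(w-v)$, we infer that
\[
e(z)(e,\phi_z)\le e(z)\big(m_z\varrho(z)-(\varrho,\phi_z)\big).
\]
At boundary vertices $e$ and $\varrho$ vanish. Thus \eqref{eq:nodal} holds with $r_z=2\|\varrho\|_{L^\infty(\omega_z)}$.

\noindent\framebox{Step 2.} We show that $|\varrho(z)|\le4\max_{T\ni z}\ksf(T)$. By symmetry it is enough to treat $\varrho(z)<0$. Then $\mu_z<0$ and $B=v(z)-\asf>0$. The number $\mu_z$ is a convex combination of the values of $w-\Pi w$ at the vertices of $\omega_z$. Hence some neighbor $z'$ of $z$ has $A=\asf-w(z')\ge|\mu_z|$, and $|\varrho(z)|\le\min\{A,B\}$.

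Let $D=w(z)-v(z)\ge0$. Along the edge from $z'$ to $z$, the function $w$ grows linearly from $\asf-A$ to $\asf+B+D$, and $v$ grows from $\asf$ to $\asf+B$. At the points where $w=\asf$ and $w=\asf+B$, the values of $|v-\Pi w|$ are $AB/(A+B+D)$ and $DB/(A+B+D)$. Their sum is at least $\frac12\min\{A,B\}$, which proves the claim.

\noindent\framebox{Step 3.} We have $\E_\usf(T)\le\ksf(T)+\|\varrho\|_{L^\infty(T)}+\|e\|_{L^\infty(T)}$. The upper bound in \eqref{eq:localization} thus follows from Steps 1 and 2 and \eqref{eq:local}. The lower bound is a case of \eqref{eq:kbest}. Finally, \eqref{eq:cea} follows from \eqref{eq:localization}, \eqref{eq:kbest} and $|\bar\usf-\Pi w|\le\lambda^{-1}|\bar\psf-\bar\psf_\T|$.\qed
\end{proof}

\section{Adaptive loop: auxiliary results}
\label{sec:loop}

The loop takes a mesh $\T_0\in\mathbb T$, a parameter $\theta\in(0,1]$ and a tolerance $\varepsilon\in(0,1/2]$. For $k=0,1,\dots$, it solves \eqref{eq:discrete} on $\T_k$, computes $E_k=\max_{T\in\T_k}\E(T)$, and stops if $E_k\le\varepsilon$. Otherwise it marks the elements with $\E(T)\ge\theta E_k$, bisects them, and restores conformity to obtain $\T_{k+1}$. In contrast to \cite{DS}, no restriction is placed on the grading.

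On a marked element $T$, one of the three indicators is at least $\theta E_k/2$. Suppose that it is $\E_\usf(T)$, and write $\T=\T_k$. Since $\ksf\le2E_k$, estimate \eqref{eq:localization} provides $T'\in\T$ such that
\begin{equation}
\label{eq:partner}
\dsf(T,T')\lesssim1,\qquad[\bar\wsf_\T]_{T'}\gtrsim E_k,\qquad\bar\wsf_\T\text{ takes the value $\asf$ or $\bsf$ on }T'.
\end{equation}
The first condition implies $h_T\simeq h_{T'}$ and $\dist(T,T')\lesssim h_{T'}$. A given $T'\in\F$ therefore serves a bounded number of $T\in\F$, over all steps together.

To count elements we use the classical argument of \cite{BS}. For $q>d/2$, $g\in L^q(\Omega)$, $t>0$ and fixed $K\ge1$,
\begin{equation}
\label{eq:BS}
\#\big\{T\in\F:h_T^{2-d/q}\|g\|_{L^q(B(x_T,Kh_T)\cap\Omega)}\ge t\big\}\lesssim\big(\|g\|_{L^q(\Omega)}/t\big)^{d/2}.
\end{equation}
Indeed, the generation with $h_T\simeq h$ contributes at most a multiple of
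\[
\min\big\{h^{-d},\,h^{2q-d}(\|g\|_{L^q(\Omega)}/t)^q\big\},
\]
and it remains to sum two geometric series. The next lemma takes the place of a structural assumption on the active set. Its last step is in the spirit of \cite{Savare}.

\begin{lemma}[elements near a level set]
\label{le:count}
Let $w\in H_0^1(\Omega)\cap W^{2,q}(\Omega)$, with $q=4/3$ if $d=2$ and $q=4$ if $d=3$. For $c\in\R$, $t>0$ and $L\ge1$,
\[
\#\big\{T\in\F:[w]_T\ge t,\ \min_T|w-c|\le L[w]_T\big\}\le CLt^{1-d},
\]
where $C$ depends only on $\Tin$ and $\|w\|_{W^{2,q}(\Omega)}$.
\end{lemma}
\begin{proof}
It suffices to bound by $CLs^{1-d}$ the number of these elements with $s\le[w]_T<2s$, and to sum over $s=2^jt\le2\|w\|_{L^\infty(\Omega)}$, $j\ge0$.

Let $\pi_T$ be the affine function with the same mean and mean gradient on $T$ as $w$. Then $\|w-\pi_T\|_{L^\infty(T)}\lesssim h_T^{2-d/q}\|D^2w\|_{L^q(T)}$. By \eqref{eq:BS}, this error exceeds $s/4$ on at most $Cs^{-d/2}\le Cs^{1-d}$ elements, which we discard.

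Each remaining element satisfies $h_T|\nabla\pi_T|\simeq s$, so that $\int_T|\nabla w|^d\gtrsim s^d$ by Jensen's inequality. It is contained in $D=\{|w-c|<4Ls\}$. If $T'\subset T$ both remain, then $s\le h_{T'}|\nabla\pi_T|+s/2$, whence $h_{T'}\gtrsim h_T$. The remaining elements therefore have bounded overlap, and their number is at most $Cs^{-d}\int_D|\nabla w|^d$.

Let $\Phi$ be the primitive of the indicator function of $(c-4Ls,c+4Ls)$ with $\Phi(0)=0$. Then $\Phi(w)\in H_0^1(\Omega)$ and $|\Phi|\le8Ls$, so that
\[
\int_D|\nabla w|^d=-\int_\Omega\Phi(w)\operatorname{div}(|\nabla w|^{d-2}\nabla w)\lesssim Ls\int_\Omega|\nabla w|^{d-2}|D^2w|\le CLs.
\]
This is the required bound.\qed
\end{proof}

We also need a local energy estimate; compare \cite{DGS}.

\begin{lemma}[discrete Caccioppoli inequality]
\label{le:caccioppoli}
Let $g\in L^2(\Omega)$, $v=Gg$ and $\xi=I_\T v-G_\T g$. Let $\chi$ be Lipschitz with $0\le\chi\le1$ and $|\nabla\chi|\le1/s$, and let $c\in\R$ be such that $c\chi=0$ on $\partial\Omega$. Denote by $D_0$ the union of the elements on which $\chi\not\equiv0$, and by $D_1$ the union of those on which $\chi$ is not constant. Then
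\[
\|\chi\nabla\xi\|_{L^2(\Omega)}\lesssim s^{-1}\|\xi-c\|_{L^2(D_1)}+\|\nabla(v-I_\T v)\|_{L^2(D_0)}.
\]
\end{lemma}
\begin{proof}
Let $\varphi=I_\T(\chi^2(\xi-c))\in\V(\T)$ and $\chi_T=\max_T\chi$. On $T$ we have $|\chi^2-\chi_T^2|\le2\chi_Th_T/s$, and an inverse inequality gives
\[
\|\nabla\varphi-\chi_T^2\nabla\xi\|_{L^2(T)}\lesssim\chi_Ts^{-1}\|\xi-c\|_{L^2(T)}.
\]
The left hand side vanishes unless $T\subset D_1$. Insert this into $(\nabla\xi,\nabla\varphi)=(\nabla(I_\T v-v),\nabla\varphi)$ and apply Young's inequality.\qed
\end{proof}

\section{Adaptive loop: two dimensions}
\label{sec:2d}

In this section $d=2$. On a Lipschitz polygon we have \cite[Chapter~4]{Grisvard}
\begin{equation}
\label{eq:regularity}
\|Gg\|_{C^{0,1/2}(\bar\Omega)}\lesssim\|Gg\|_{W^{2,4/3}(\Omega)}\lesssim\|g\|_{L^{4/3}(\Omega)}.
\end{equation}
For $K\ge1$ and $T\in\F$ we define a seminorm that involves no discrete solution:
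\begin{equation}
\label{eq:S}
S_K(g;T)=h_T\|g\|_{L^2(T)}+h_T^{1/2}\|D^2Gg\|_{L^{4/3}(B(x_T,Kh_T)\cap\Omega)}\lesssim h_T^{1/2}\|g\|_{L^2(\Omega)}.
\end{equation}

\begin{lemma}[control of pollution]
\label{le:pollution}
Let $d=2$. For each $\delta>0$ there are $K$ and $C$ such that, for all $g\in L^2(\Omega)$, $\T\in\mathbb T$ and $T\in\T$,
\[
\eta(g;T)+[Gg-G_\T g]_T\le\delta\,\eta(g)+CS_K(g;T).
\]
\end{lemma}
\begin{proof}
Let $v=Gg$, $e=v-G_\T g$ and $\xi=I_\T v-G_\T g$. Functions in $H_0^1(\Omega)$ are extended by zero, and $B_s$ denotes the disc of radius $s$ about a fixed point.

As $\Omega$ is Lipschitz, $|B(y,s)\setminus\Omega|\gtrsim s^2$ for all $y\notin\Omega$ and $s>0$. Fix a large $\Lambda\ge2$. If $B_{\Lambda s}\not\subset\Omega$, then a fixed fraction of $A_s=B_{2\Lambda s}\setminus B_s$ lies outside $\Omega$. Poincar\'e's inequality thus gives, for each $\varphi\in H_0^1(\Omega)$, a constant $c$ such that
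\begin{equation}
\label{eq:poincare}
\|\varphi-c\|_{L^2(A_s)}\lesssim s\|\nabla\varphi\|_{L^2(A_s)},\qquad c=0\text{ unless }B_{\Lambda s}\subset\Omega.
\end{equation}

\noindent\framebox{Step 1.} We prove that, for every disc $B_r$ and the mean $\bar e$ of $e$ on it,
\begin{equation}
\label{eq:bmo}
\|e-\bar e\|_{L^2(B_r)}\lesssim r\,\eta(g).
\end{equation}
Let $\psi$ be supported in $B_r$, with zero mean and $\|\psi\|_{L^2(B_r)}=1/r$, and let $\zeta=G\psi$. By Poincar\'e's inequality, $\|\nabla\zeta\|_{L^2(\Omega)}\lesssim1$.

For $s\ge r$, take a cutoff $\chi$ that vanishes on $B_s$ and equals one outside $B_{2s}$, and take $c$ from \eqref{eq:poincare}. The test function $c+\chi(\zeta-c)$ belongs to $H_0^1(\Omega)$ and is orthogonal to $\psi$. It yields $\|\nabla\zeta\|_{L^2(\R^2\setminus B_{2s})}\lesssim\|\nabla\zeta\|_{L^2(A_s)}$. Filling the hole, as in \cite{Widman}, we obtain $\beta>0$ with
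\[
\|\nabla\zeta\|_{L^2(\R^2\setminus B_s)}\lesssim(r/s)^\beta.
\]

Next, let $D$ be any disc, of radius $s$, and let $\chi$ be a smooth cutoff that equals one on $D$ and is supported in $2D$. Let $c$ be the mean of $\zeta$ on $4D$ if $2D\subset\Omega$, and zero otherwise. Applying \eqref{eq:regularity} to $\chi(\zeta-c)$, and H\"older's inequality twice, we get
\[
\|D^2\zeta\|_{L^1(D\cap\Omega)}\lesssim s\|\Delta(\chi(\zeta-c))\|_{L^2(\Omega)}\lesssim s\|\psi\|_{L^2(2D)}+\|\nabla\zeta\|_{L^2(4D)}.
\]
We use this for $D=B_{2r}$ and, for each $j\ge1$, for a bounded number of discs of radius $2^{j-3}r$ that are centered in $B_{2^{j+1}r}\setminus B_{2^jr}$ and cover it. Summation gives $\|D^2\zeta\|_{L^1(\Omega)}\lesssim1$.

Galerkin orthogonality, integration by parts and $W^{2,1}(T')\hookrightarrow C(T')$ now imply
\[
|(e,\psi)|=|(\nabla e,\nabla(\zeta-I_\T\zeta))|\lesssim\eta(g)\sum_{T'\in\T}\|\zeta-I_\T\zeta\|_{L^\infty(T')}\lesssim\eta(g)\|D^2\zeta\|_{L^1(\Omega)}.
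\]
This proves \eqref{eq:bmo}.

\noindent\framebox{Step 2.} Center the discs at $x_T$. By \eqref{eq:lipschitz} there is $\Lambda_1$ such that, for $s\ge h_T$, every element that meets $B_s$ lies in $B_{\Lambda_1s}$. We may assume that $\Lambda\ge2\Lambda_1^2$. Let $K\ge\Lambda^3$, $r=Kh_T/\Lambda^2$ and $F=K^{1/2}S_K(g;T)$. Interpolation estimates give
\[
\|v-I_\T v\|_{L^\infty(B_{\Lambda r})}+\|\nabla(v-I_\T v)\|_{L^2(B_{\Lambda r})}\lesssim F.
\]
Apply Lemma~\ref{le:caccioppoli} with a cutoff that equals one on $B_{\Lambda_1s}$ and vanishes outside $B_{2\Lambda_1s}$. For $h_T\le s\le r$, and any $c$ that is zero unless $B_{\Lambda s}\subset\Omega$, we obtain
\begin{equation}
\label{eq:hole}
\|\nabla\xi\|_{L^2(B_s)}\lesssim s^{-1}\|\xi-c\|_{L^2(B_{\Lambda s}\setminus B_s)}+F.
\end{equation}
Let $J(s)=\|\nabla\xi\|_{L^2(B_s)}^2$. From \eqref{eq:hole} and \eqref{eq:poincare} we get $J(s)\le C(J(2\Lambda s)-J(s))+CF^2$. Iterating, and decreasing $\beta$ if necessary, we arrive at
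\[
J(\Lambda h_T)\lesssim K^{-2\beta}J(r)+F^2.
\]

To bound $J(r)$, use \eqref{eq:hole} with $s=r$, write $\xi=e-(v-I_\T v)$, and apply \eqref{eq:bmo} on $B_{2\Lambda r}$. If $B_{\Lambda r}\subset\Omega$, we take $c=\bar e$. Otherwise $e$ vanishes on a fixed fraction of $B_{2\Lambda r}$, so that $|\bar e|\lesssim\eta(g)$, and we take $c=0$. In both cases $J(r)\lesssim\eta(g)^2+F^2$.

\noindent\framebox{Step 3.} The disc $B_{\Lambda h_T}$ contains all the elements that touch $T$. Since $G_\T g=I_\T v-\xi$, inverse and interpolation estimates show that
\[
\eta(g;T)+[e]_T\lesssim J(\Lambda h_T)^{1/2}+S_K(g;T)\lesssim K^{-\beta}\eta(g)+F.
\]
The hidden constants do not depend on $K$, so it remains to choose $K$ large.\qed
\end{proof}

\begin{theorem}[convergence rate for $d=2$]
\label{th:2d}
Let $\Omega$ be a Lipschitz polygon, $\fsf,\ysf_\Omega\in L^2(\Omega)$, $\theta\in(0,1]$ and $\T_0=\Tin$. For every $\varepsilon\in(0,1/2]$ the loop stops, and its final mesh $\T$ satisfies
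\[
\#\T\lesssim\varepsilon^{-1}|\log\varepsilon|,\qquad\|\mathbf e_\T\|_\Omega\lesssim\varepsilon|\log\varepsilon|.
\]
\end{theorem}
\begin{proof}
Consider a step $k$ with $E_k>\varepsilon$ and a marked element $T$ of $\T=\T_k$.

\noindent\framebox{Step 1.} Apply Lemma~\ref{le:pollution} to $\fsf+\bar\usf_\T$ and $\bar\ysf_\T-\ysf_\Omega$, for which $\eta\le E_k$. We take $\delta$ small in terms of $\theta$, $\lambda$ and the constants in \eqref{eq:partner}. If $\E_\ysf(T)$ or $\E_\psf(T)$ is at least $\theta E_k/2$, we use the lemma on $T'=T$. Otherwise we use it on the element $T'$ of \eqref{eq:partner}. It follows that $\dsf(T,T')\lesssim1$ and that one of the following holds:
\begin{itemize}
\item[(i)] $S_K(\fsf+\bar\usf_\T;T')+S_K(\bar\ysf_\T-\ysf_\Omega;T')\gtrsim E_k$;
\item[(ii)] $[\hat\wsf]_{T'}\gtrsim E_k$, and $\bar\wsf_\T$ takes a value $c\in\{\asf,\bsf\}$ on $T'$.
\end{itemize}

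\noindent\framebox{Step 2.} The functions $\bar\usf_\T$ and $\bar\ysf_\T$ are uniformly bounded in $L^2(\Omega)$. By \eqref{eq:S} and \eqref{eq:regularity}, both alternatives imply $h_T^{1/2}\gtrsim\varepsilon$. In view of (B2), every mesh produced by the loop, including the last, has $\min h_T\gtrsim\varepsilon^2$. With $L=1+|\log\varepsilon|$, estimate \eqref{eq:reliability} becomes
\begin{equation}
\label{eq:errk}
\|\mathbf e_{\T_k}\|_\Omega\lesssim LE_k.
\end{equation}

\noindent\framebox{Step 3.} Replace $\bar\usf_\T$, $\bar\ysf_\T$ and $\hat\wsf$ by $\bar\usf$, $\bar\ysf$ and $\bar\wsf$ in the inequalities of (i) and (ii). By \eqref{eq:regularity}, \eqref{eq:S} and \eqref{eq:errk}, their left hand sides change by at most $Ch_{T'}^{1/2}LE_k$. In case (ii), \eqref{eq:errk} also gives $\min_{T'}|\bar\wsf-c|\lesssim LE_k$. Thus $T'$ satisfies one of the following conditions, none of which depends on $k$:
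\begin{itemize}
\item $h_{T'}\gtrsim L^{-2}$;
\item $S_K(\fsf+\bar\usf;T')+S_K(\bar\ysf-\ysf_\Omega;T')\gtrsim\varepsilon$;
\item $[\bar\wsf]_{T'}\gtrsim\varepsilon$ and $\min_{T'}|\bar\wsf-c|\lesssim L[\bar\wsf]_{T'}$ for some $c\in\{\asf,\bsf\}$.
\end{itemize}
By (B1), \eqref{eq:BS} and Lemma~\ref{le:count}, these hold for $O(L^4)$, $O(\varepsilon^{-1})$ and $O(L\varepsilon^{-1})$ elements of $\F$, respectively. No element is marked twice, so the loop marks $O(L\varepsilon^{-1})$ elements in total. It therefore stops, and (B2) bounds its final mesh. The error bound is \eqref{eq:errk}.\qed
\end{proof}

\section{Adaptive loop: three dimensions}
\label{sec:3d}

Hole filling is not strong enough for $d=3$, and we control the Galerkin error in another way. Let $\Omega$ be a rectangular box. By odd reflection across its faces, $G$ maps $L^\infty(\Omega)$ boundedly into $W^{2,q}(\Omega)$ for all $q<\infty$, and hence into $C^{1,\beta}(\bar\Omega)$ for all $\beta<1$. The following lemma combines local energy estimates and duality, as in \cite{SW}.

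\begin{lemma}[Galerkin error]
\label{le:galerkin}
Let $\Omega\subset\R^3$ be a rectangular box and let $\varepsilon$ be sufficiently small. If $\T\in\mathbb T$ satisfies $\varepsilon^{9/8}\le h_T\le\varepsilon^{2/3}$ for all $T\in\T$, then
\[
\|Gg-G_\T g\|_{L^\infty(\Omega)}+\eta(g)\lesssim\varepsilon^{17/16}\|g\|_{L^\infty(\Omega)}.
\]
\end{lemma}
\begin{proof}
Assume that $\|g\|_{L^\infty(\Omega)}=1$. Set $H=\varepsilon^{2/3}$, $s=H^{39/40}$, $v=Gg$, $e=v-G_\T g$ and $\xi=I_\T v-G_\T g$. Then $|\nabla(v-I_\T v)|\lesssim s$ and $|v-I_\T v|\lesssim Hs$. Define
\[
\|\varphi\|_*=\sup_{x\in\Omega}s^{-3/2}\|\varphi\|_{L^2(B(x,s)\cap\Omega)}.
\]
Since $H\le s$, Lemma~\ref{le:caccioppoli} with $c=0$ gives
\begin{equation}
\label{eq:star}
\|\nabla e\|_*\lesssim s^{-1}\|e\|_*+s.
\end{equation}

Let $\psi$ be supported in $B(x,s)\cap\Omega$ with $\|\psi\|_{L^2(\Omega)}=s^{-3/2}$, and let $\zeta=G\psi$. Then $\|D^2\zeta\|_{L^2(\Omega)}\lesssim s^{-3/2}$. For $|y-x|\ge2s$, comparison with the Newtonian potential gives $|\zeta(y)|\lesssim|y-x|^{-1}$. Reflection and interior estimates for harmonic functions then give $|D^2\zeta(y)|\lesssim|y-x|^{-3}$ for $|y-x|\ge4s$. Summing over a grid of cubes $D$ of side $s$, we find
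\[
|(e,\psi)|=|(\nabla e,\nabla(\zeta-I_\T\zeta))|\lesssim H\|\nabla e\|_*\sum_Ds^{3/2}\|D^2\zeta\|_{L^2(3D\cap\Omega)}\lesssim H|\log H|\,\|\nabla e\|_*.
\]
Thus $\|e\|_*\lesssim H|\log H|\,\|\nabla e\|_*$. As $s^{-1}H|\log H|\to0$, the first term on the right of \eqref{eq:star} can be absorbed. We conclude that $\|\nabla\xi\|_*\lesssim s$ and $\|\xi\|_*\lesssim s^2$.

An inverse inequality and Sobolev's inequality yield
\[
\|\xi\|_{L^\infty(T)}\lesssim h_T^{-1/2}\|\xi\|_{L^6(B(x_T,s)\cap\Omega)}\lesssim\varepsilon^{-9/16}s^{5/2}=\varepsilon^{17/16}.
\]
To finish, observe that $\|e\|_{L^\infty(\Omega)}+\eta(g)\lesssim\|\xi\|_{L^\infty(\Omega)}+Hs$ and $Hs\le\varepsilon^{17/16}$.\qed
\end{proof}

\begin{theorem}[convergence rate for $d=3$]
\label{th:3d}
Let $\Omega\subset\R^3$ be a rectangular box, $\fsf,\ysf_\Omega\in L^\infty(\Omega)$ and $\theta\in(0,1]$. Let $\varepsilon$ be sufficiently small, and let $\T_0$ be the coarsest uniform refinement of $\Tin$ with $\max h_T\le\varepsilon^{2/3}$. Then the loop stops, and its final mesh $\T$ satisfies
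\[
\#\T\lesssim\varepsilon^{-2},\qquad\|\mathbf e_\T\|_\Omega\lesssim\varepsilon.
\]
\end{theorem}
\begin{proof}
We show by induction that $\T=\T_k$ satisfies $\min h_T\ge\varepsilon^{9/8}$. This is true for $k=0$. Assume it for $k$. Apply Lemma~\ref{le:galerkin} first to $\fsf+\bar\usf_\T$, which bounds $\bar\ysf_\T$ in $L^\infty(\Omega)$, and then to $\bar\ysf_\T-\ysf_\Omega$. We obtain $\|\nabla\hat\wsf\|_{L^\infty(\Omega)}\lesssim1$ and
\begin{equation}
\label{eq:small}
\|\hat\ysf-\bar\ysf_\T\|_{L^\infty(\Omega)}+\|\hat\psf-\bar\psf_\T\|_{L^\infty(\Omega)}+\max_{T\in\T}\big(\E_\ysf(T)+\E_\psf(T)\big)\lesssim\varepsilon^{17/16}.
\end{equation}
Estimate \eqref{eq:reduction} then gives
\begin{equation}
\label{eq:err3}
\|\mathbf e_\T\|_\Omega\lesssim\varepsilon+E_k.
\end{equation}

Suppose that $E_k>\varepsilon$, and let $T$ be marked. By \eqref{eq:small}, $\E_\usf(T)\ge\theta E_k/2$, and the element $T'$ of \eqref{eq:partner} has $[\hat\wsf]_{T'}\gtrsim E_k$. Hence $h_T\simeq h_{T'}\gtrsim\varepsilon$. For small $\varepsilon$, property (B2) completes the induction.

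By \eqref{eq:err3}, $[\hat\wsf-\bar\wsf]_{T'}\lesssim h_{T'}\|\bar\ysf-\bar\ysf_\T\|_{L^\infty(\Omega)}\lesssim\varepsilon^{2/3}E_k$. Therefore, for some $c\in\{\asf,\bsf\}$,
\[
[\bar\wsf]_{T'}\gtrsim E_k>\varepsilon,\qquad\min_{T'}|\bar\wsf-c|\lesssim E_k\lesssim[\bar\wsf]_{T'}.
\]
Lemma~\ref{le:count} shows that the loop marks $O(\varepsilon^{-2})$ elements in total, and so it stops. The mesh $\T_0$ is itself obtained from $\Tin$ by marking $O(\varepsilon^{-2})$ elements. The claims follow from (B2) and \eqref{eq:err3}.\qed
\end{proof}

\section{Sharpness of the rates}
\label{sec:sharp}

For $d=3$, linear elements approximate smooth functions at the rate $(\#\T)^{-2/3}$. The kink of the control rules out this rate on bisection meshes, whatever algorithm generates them.

\begin{theorem}[lower bound]
\label{th:lower}
Let $d\in\{2,3\}$. Assume that $\bar\wsf$ is of class $C^1$ near $x_0\in\Omega$, that $\bar\wsf(x_0)\in\{\asf,\bsf\}$, and that $\nabla\bar\wsf(x_0)$ is nonzero and not orthogonal to any side of a simplex of $\F$. Then
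\[
\inf_{v\in\W(\T)}\|\bar\usf-v\|_{L^\infty(\Omega)}\gtrsim(\#\T)^{-1/(d-1)}\qquad\forall\,\T\in\mathbb T.
\]
\end{theorem}
\begin{proof}
By (B1), the sides have finitely many normal directions. Hence there is a small piece $\Gamma$ of the $C^1$ hypersurface $\{\bar\wsf=\bar\wsf(x_0)\}$ whose tangent hyperplanes form an angle bounded from below with all the sides.

Let $x\in\Gamma\cap T$, with $T\in\T$, and $r=c_0h_T$. For small $c_0$, the ball $B(x,r)$ lies in $\Omega$ and meets a bounded number of sides. The points at distance less than $c_1r$ from these sides occupy a fraction $O(c_1)$ of the tangent hyperplane at $x$ inside $B(x,r/2)$. For some $c_1\in(0,1/2)$ that does not depend on $c_0$, this hyperplane thus contains a point $x'\in B(x,r/2)$ such that $B(x',c_1r)$ lies in one element.

Let $n$ be a unit normal of $\Gamma$ at $x$, and consider the points $x'$ and $x'\pm c_1rn$. The second difference of $v\in\W(\T)$ at these points vanishes. That of $\bar\usf=\Pi\bar\wsf$ has modulus $c_1r|\nabla\bar\wsf(x)|+o(r)$, uniformly in $x$. For $c_0$ small enough, we deduce that $h_T\lesssim\|\bar\usf-v\|_{L^\infty(\Omega)}$. The elements that meet $\Gamma$ cover it, so they satisfy $\sum h_T^{d-1}\gtrsim1$. The result follows.\qed
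\end{proof}

Since only finitely many directions are excluded, the assumption holds at some point of every connected, nonflat piece of the boundary of the active set near which $\bar\wsf$ is $C^1$ with nonzero gradient. For an example with bounded data, take a radial function $w\in C_0^\infty(\Omega)$ that crosses a nonzero bound transversally. With $\fsf=-\Pi w$ and $\ysf_\Omega=-\lambda\Delta w$, we have $\bar\ysf=0$ and $\bar\wsf=w$. Thus Theorem~\ref{th:3d} is sharp, and Theorem~\ref{th:2d} is sharp up to logarithmic factors.

\end{document}
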